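# Efficient LLM-as-a-Judge Estimation That Dominates PPI at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores from a large language model (LLM) judge can be debiased with a small set of human labels. For binary labels, Chen et al. (2026) ranked the main methods by asymptotic variance: the efficient influence function (EIF) estimator comes first, prediction-powered inference (PPI) second, and the Rogan–Gladen (RG) estimator last. We show that the first comparison can reverse at arbitrarily large sample sizes, and we repair it. For a binary judge, a closed-form modification of the EIF estimator has mean squared error at most that of PPI for *every* distribution and *every* sample size. With $m$ human labels, it exceeds the efficiency bound by at most $8/m^2$, and this order is optimal. For arbitrary judge outputs and bounded labels, we construct a second estimator that is never worse than PPI. With binary labels and a consistent regression method, it is efficient at every distribution where any estimator with that guarantee can be. Finally, we find the sharp bounds on the variance ratio of PPI to RG in terms of the judge's Youden index.

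## 1 Introduction

An LLM-as-a-judge study has two sources of data: a test set scored only by the judge, and a calibration set that humans have also labeled. The RG estimator combines them by inverting the judge's error rates (Rogan and Gladen, 1978). PPI subtracts the judge's average error (Angelopoulos et al., 2023a), as does the difference estimator of survey sampling (Mozer, 2026). `PPI++` tunes the weight given to the judge (Angelopoulos et al., 2023b).

Chen et al. (2026) compared these methods in the binary setting. They showed that the EIF estimator, the maximum likelihood estimator (MLE) and optimally tuned `PPI++` are asymptotically equivalent, and that the asymptotic variances satisfy

$$V_{\rm EIF}\le V_{\rm PPI}\le V_{\rm RG}. \tag{1}$$

The MLE goes back to Tenenbein (1970), and Kloos et al. (2021) made related comparisons for binary classifiers. Efficiency for richer surrogates is studied by Ji et al. (2025), Xu et al. (2025), van der Laan and van der Laan (2026), and Lee and Kim (2026).

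These efficiency guarantees are asymptotic, while calibration sets are often small. An efficient estimator must learn a calibration map, and learning it can cost more than it saves. Eyre and Madras (2025) observed this and proposed regularization. Mani et al. (2026), whose work is closest to ours, computed the exact variance of cross-fitted `PPI++` with unlimited test data. They found regions where it loses to the human-only mean and regions where it loses to untuned PPI. This raises a question: *must an efficient estimator sometimes be worse than PPI?*

In this paper, we show that it need not be, and we strengthen both inequalities in (1).

1. For a binary judge, an explicit estimator dominates PPI at all sample sizes and is uniformly within $8/m^2$ of the efficiency bound (Proposition 1). The unmodified EIF estimator does not dominate PPI, and the order $m^{-2}$ cannot be improved (Proposition 2).
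2. If $\kappa>0$ is the judge's Youden index, then $\kappa^2V_{\rm RG}\le V_{\rm PPI}\le\kappa V_{\rm RG}$. We give the best constants for each sample-size ratio (Proposition 3).
3. Dominance and efficiency remain compatible for arbitrary judge outputs (Proposition 4). For binary human labels, we determine exactly when they are compatible (Proposition 5 and Corollary 1).

To our knowledge, no efficient estimator was previously known to dominate PPI in finite samples.

## 2 Review of Calibration Methods

### 2.1 Problem setup

Let $(Z,Y)\sim P$. The human label $Y$ lies in a known set $\mathcal Y$, which is either $\{0,1\}$ or $[0,1]$. The variable $Z\in\mathcal Z$ holds everything seen without a human, such as the outputs of one or more judges and features of the prompt. The judge's score is $\hat Y=f(Z)$ for a fixed measurable $f:\mathcal Z\to[0,1]$. We assume that points of $\mathcal Z$ are measurable and place no restriction on $P$. The target is $\theta=\mathbb E[Y]$.

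We observe calibration data $(Z_j,Y_j)$, $j\le m$, and test data $Z_i'$, $i\le n$, all drawn independently. Write

$$N=n+m,\qquad r=n/N,\qquad \mu(z)=\mathbb E[Y\mid Z=z],\qquad \mathrm{MSE}(T)=\mathbb E(T-\theta)^2 .$$

We often use the identities $(1-r)/m=1/N$ and $1/n+1/m=1/(rm)$.

### 2.2 PPI and the efficiency bound

For a bounded function $g$, let

$$C(g)=\frac1n\sum_{i=1}^n g(Z_i')-\frac1m\sum_{j=1}^m g(Z_j),$$

and let $\bar Y$ be the mean of the human labels. The estimator $\bar Y+C(g)$ is unbiased. Expanding its variance gives

$$\mathrm{MSE}\{\bar Y+C(g)\}=\mathcal V+\frac{\mathrm{Var}\{r\mu(Z)-g(Z)\}}{rm},\qquad 
\mathcal V=\frac{\mathbb E\,\mathrm{Var}(Y\mid Z)}{m}+\frac{\mathrm{Var}\,\mu(Z)}{N}. \tag{2}$$

PPI is $\hat\theta_{\rm PPI}=\bar Y+C(f)$, and `PPI++` with weight $\lambda$ is $\bar Y+C(\lambda f)$. The best choice of $g$ gives the oracle

$$\theta^\star=\bar Y+C(r\mu)=\frac1N\Big\{\sum_j\mu(Z_j)+\sum_i\mu(Z_i')\Big\}+\frac1m\sum_j\{Y_j-\mu(Z_j)\}.$$

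Its error is the sample average of the EIF, and $V_{\rm EIF}=N\mathcal V$ is the semiparametric efficiency bound (Robins and Rotnitzky, 1995; Chen et al., 2026, Propositions 5 and 6). We also write $V_{\rm PPI}=N\,\mathrm{MSE}(\hat\theta_{\rm PPI})$.

An estimator $T$ *dominates PPI* if $\mathrm{MSE}(T)\le\mathrm{MSE}(\hat\theta_{\rm PPI})$ for every $P$ on $\mathcal Z\times\mathcal Y$. Asymptotic statements refer to $m\to\infty$ with $n/m\to\gamma_1\in(0,\infty)$. A sequence of estimators is *efficient at $P$* if $m\,\mathbb E(T-\theta^\star)^2\to0$. It is then asymptotically linear with the EIF, and $\sqrt N(T-\theta)$ has the optimal normal limit.

### 2.3 The EIF and Rogan–Gladen estimators

Suppose $Z=\hat Y\in\{0,1\}$, and let $p=\Pr(\hat Y=1)$. For $z\in\{0,1\}$, let $M_z$ be the number of calibration points with $\hat Y_j=z$, and let $S_z=\sum_{j:\hat Y_j=z}(Y_j-z)$. The EIF estimator of Chen et al. can be written as

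$$\hat\theta_{\rm EIF}=\frac1N\Big\{\sum_jY_j+\sum_i\hat\mu(\hat Y_i')\Big\},\qquad \hat\mu(z)=z+\frac{S_z}{M_z}.$$

If $Y$ is also binary, let $q_y=\Pr(\hat Y=y\mid Y=y)$, and let $\kappa=q_0+q_1-1$ be the Youden index. By their Proposition 1, the asymptotic variance of RG at the ratio $\gamma=n/m$ is

$$V_{\rm RG}=\frac{1+\gamma}{\gamma}\cdot\frac{p(1-p)+\gamma A}{\kappa^2},\qquad A=(1-\theta)q_0(1-q_0)+\theta q_1(1-q_1). \tag{3}$$

## 3 A finite-sample efficiency ordering

Throughout this section $Z=\hat Y\in\{0,1\}$. The weakness of $\hat\theta_{\rm EIF}$ is its random denominator $M_z$. We replace $1/M_z$ by $(m+1)/\{m(M_z+1)\}$, an adjustment familiar from capture–recapture estimation (Bailey, 1951):

$$\tilde\theta=\frac1N\Big\{\sum_jY_j+\sum_i\tilde\mu(\hat Y_i')\Big\},\qquad 
\tilde\mu(z)=z+\frac{m+1}{m}\cdot\frac{S_z}{M_z+1}. \tag{4}$$

This shrinks each cell mean slightly toward the judge's verdict. The estimator has no tuning parameter, is defined when a cell is empty, and always lies in $[0,1]$.

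**Proposition 1 (Dominance and uniform efficiency).** *Let $\hat Y\in\{0,1\}$ and $Y\in[0,1]$. Put*

$$\omega=\min\Big\{1,\ \frac{2}{mp(1-p)}\Big\},$$

*with $\omega=1$ if $p\in\{0,1\}$. For all $n,m\ge1$ and all $P$:*

*(i) We have*

$$\mathrm{MSE}(\tilde\theta)\ \le\ (1-\omega)\,\mathcal V+\omega\,\mathrm{MSE}(\hat\theta_{\rm PPI})\ \le\ \mathrm{MSE}(\hat\theta_{\rm PPI}),$$

*and the first inequality is strict if $0<p<1$.*

*(ii) We have $\mathrm{MSE}(\tilde\theta)\le\mathcal V+8/m^2$ and $\mathbb E(\tilde\theta-\theta^\star)^2\le 9/m^2$.*

For example, take $p=1/2$ and $m=200$. Then $\tilde\theta$ closes at least 96% of the gap between PPI and the efficiency bound, whatever the judge's accuracy and the size of the test set. Since $\mu$ is affine here, $\mathcal V$ is also the variance of `PPI++` with the unknown optimal weight.

**The modification matters, and the remainder has the right order.** The first inequality in (1) holds for fixed $P$ as $m\to\infty$. It does not hold uniformly in $P$.

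**Proposition 2.** *Let $Y$ and $\hat Y$ be binary.*

*(i) For every sufficiently large $m$, there are $n$ and $P$ such that $\mathrm{MSE}(\hat\theta_{\rm EIF})>\frac54\,\mathrm{MSE}(\hat\theta_{\rm PPI})$, however $\hat\theta_{\rm EIF}$ is defined when a cell is empty.*

*(ii) If $m\ge2$ and $N\ge16m$, every estimator $T$ satisfies $\sup_P\{\mathrm{MSE}(T)-\mathcal V\}\ge 1/(32m^2)$.*

**PPI improves on RG by at least the Youden index.** Proposition 7 of Chen et al. states that $V_{\rm PPI}/V_{\rm RG}\le1$. The next result gives the best possible bounds.

**Proposition 3.** *Let $Y$ and $\hat Y$ be binary, with $0<\theta<1$ and $0<\kappa\le1$. Then*

$$\kappa^2\ \le\ \frac{V_{\rm PPI}}{V_{\rm RG}}\ \le\ \kappa\cdot\frac{\kappa+\gamma(1-\kappa)}{1+\gamma(1-\kappa)}\ \le\ \kappa .$$

*For each $\kappa$ and $\gamma$, neither of the first two inequalities can be improved.*

**Finite-sample efficiency summary.** In the setting of Proposition 3, for all $n,m\ge1$,

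$$N\,\mathrm{MSE}(\tilde\theta)\ <\ (1-\omega)V_{\rm EIF}+\omega V_{\rm PPI}\ \le\ V_{\rm PPI}\ \le\ \kappa\,V_{\rm RG}.$$

The left side and $V_{\rm PPI}$ are exact scaled risks. The quantity $V_{\rm RG}$ remains an asymptotic variance, because RG is undefined with positive probability.

## 4 Beyond binary: Arbitrary judge outputs

Now let $Z$ be arbitrary. Efficiency requires a regression estimate of $\mu$, which may be poor. Testing that estimate on held-out data makes the possible harm small, but not zero. We remove the remaining harm with a separate gain, obtained from the fact that PPI ignores the bounds on $Y$.

**A guaranteed gain.** Let $v(x)=x-\min\{1,\max\{0,x\}\}$ be the signed distance from $x$ to $[0,1]$, and define

$$D=\mathbb E\big[v(Y_1-\hat Y_1+\hat Y_2)^2\big].$$

Thus $D>0$ exactly when correcting one item's score by another item's error can give a value outside $[0,1]$. From three calibration points and one test score $\hat Y'$, form

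$$K^{\rm a}=v(Y_1-\hat Y_1+\hat Y_2)-2v(Y_1-\hat Y_1+\hat Y'),$$

$$K^{\rm b}=\tfrac12\big\{r(Y_1-Y_2)-(\hat Y_1-\hat Y_2)\big\}(\hat Y_1-\hat Y_2)(\hat Y'-\hat Y_3).$$

With $c=\mathrm{Cov}(rY-\hat Y,\hat Y)$, set

$$(K,d)=\begin{cases}(K^{\rm a},\ D)&\text{if }\mathcal Y=[0,1],\\ (K^{\rm a}+K^{\rm b},\ D+c^2)&\text{if }\mathcal Y=\{0,1\}.\end{cases}$$

Lemma 2 in the appendix shows that adding $K/(32m)$ to PPI lowers its risk by at least $d/(32m^2)$, for every $P$.

**The estimator.** Let $\ell=\min(m,n)$ and $k=\lfloor\ell^{2/3}/7\rfloor$. If $k=0$, set $\check\theta=\hat\theta_{\rm PPI}$. Otherwise, use $6k$ calibration points and $k$ test points as a pilot sample, as follows.

1. From $k$ calibration points, fit $\hat\mu:\mathcal Z\to[0,1]$ by any measurable method. Holding $\hat\mu$ fixed, let
$$G=\mathrm{Var}(rY-\hat Y)-\mathrm{Var}\{rY-r\hat\mu(Z)\}.$$
2. Split the next $2k$ calibration points into pairs. In each pair, estimate each of the two variances by half the squared difference, and subtract. Let $\hat G$ be the average over the pairs.
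3. From the remaining pilot points, compute independent copies $K_1,\dots,K_k$ of $K$, with mean $\bar K$.

Let $C'$ be the contrast $C$ computed from the $n'=n-k$ test points and $m'=m-6k$ calibration points outside the pilot. Put

$$\tau=4\sqrt{\frac{\log(32m)}{k}},\qquad 
\chi=\mathbf 1\{\hat G\ge\tau\}\,\mathbf 1\Big\{\sum_{i=1}^kK_i^2\ge1\Big\},\qquad 
w=\frac{1/n+1/m}{1/n'+1/m'} .$$

With $\hat\theta_{\rm PPI}$ computed from all the data, define

$$\check\theta=\hat\theta_{\rm PPI}+\frac{\bar K}{32m}+\chi\,w\,C'(r\hat\mu-f). \tag{5}$$

The second indicator in $\chi$ bounds the possible harm by a multiple of $d$. The guaranteed gain therefore covers it even when $d$ is arbitrarily small.

**Proposition 4 (Dominance and efficiency for any judge).**

*(i) For all $n,m$ and every fitting method, $\check\theta$ dominates PPI. If $k\ge1$, then*

$$\mathrm{MSE}(\check\theta)\le\mathrm{MSE}(\hat\theta_{\rm PPI})-\frac{d}{64m^2}.$$

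*(ii) Suppose $\mathbb E\|\hat\mu-\mu\|_{L^2(P)}^2\to0$. Then $\check\theta$ is efficient at $P$ if $D>0$. When $\mathcal Y=\{0,1\}$, it is efficient at $P$ whenever $\mathrm{Var}(\hat Y)>0$ or $\mathrm{Var}\,\mu(Z)=0$.*

No rate is required of $\hat\mu$. If $\mathcal Z$ is Euclidean, a partitioning estimate is consistent in this sense for every $P$ (Györfi et al., 2002, Theorem 4.2).

For graded labels, $D>0$ holds for every imperfect judge whose scores have both $0$ and $1$ in their support. Indeed, a positive error added to a score near $1$ leaves $[0,1]$, and so does a negative error added to a score near $0$.

**Some condition is necessary.** On certain datasets, dominance leaves no freedom. The proof uses the stepwise Bayes method (Johnson, 1971; Meeden et al., 1985).

**Proposition 5.** *Fix $n,m\ge1$, and suppose $T$ dominates PPI. Then $T=\hat\theta_{\rm PPI}$ on every dataset for which*

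$$Y_j+\{f(z)-f(Z_j)\}/r\in\mathcal Y\quad\text{for all } j\le m \text{ and all } z\in\{Z_1,\dots,Z_m,Z_1',\dots,Z_n'\}.$$

**Corollary 1 (Binary labels).** *Let $\mathcal Y=\{0,1\}$, let $\mathcal Z$ be Euclidean, and fix $P$. A sequence of estimators that dominates PPI at all sample sizes and is efficient at $P$ exists if and only if $\mathrm{Var}(\hat Y)>0$ or $\mathrm{Var}\,\mu(Z)=0$. A single sequence works for all such $P$.*

If $Z=\hat Y$, this condition holds for every $P$, whether the score is binary, ordinal or continuous.

Replacing $f$ by $\lambda f$ gives the same result for `PPI++` with any fixed $\lambda\in(0,1]$. At $\lambda=0$, Proposition 5 recovers the admissibility of $\bar Y$. Within this family, the human-only mean is therefore the only baseline that cannot be improved in this way. It is also the baseline of the "no free lunch" result of Mani et al. (2026).

## 5 Discussion

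For a binary judge, estimator (4) takes no more work to compute than the EIF estimator and has the same limiting distribution. Unlike the EIF estimator, it never has larger mean squared error than PPI. Estimator (5) shows that such a guarantee is available far more generally. Its constants are conservative, and its regression correction becomes active only in very large samples.

Our finite-sample guarantees concern squared error. Both estimators can be biased, and Wald intervals based on them are justified only asymptotically.

For $\mathcal Y=[0,1]$, our necessary and sufficient conditions do not quite meet. Proposition 4 gives efficiency if $Y_1+\lambda(\hat Y_2-\hat Y_1)$ can leave $[0,1]$ at $\lambda=1$. If this variable stays in $[0,1]$ almost surely for some $\lambda>1+1/\gamma_1$, then Proposition 5 forces every dominating estimator to equal PPI almost surely for large $m$. We leave the intermediate case open.

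## Appendix A: Proofs of Propositions

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $M\sim\mathrm{Bin}(m,\pi)$ with $0<\pi<1$, and write $\bar\pi=1-\pi$. Put*

$$a=\frac{m+1}{m(M+1)},\qquad e=1-Ma=\frac{m-M}{m(M+1)}\in[0,1].$$

*Then*

$$\mathbb Ee=\frac{\bar\pi(1-\bar\pi^m)}{m\pi},\qquad \mathbb E[Ma^2]\le\frac{1-\bar\pi^m}{m\pi},\qquad \mathbb Ee^2\le\min\Big\{1,\ \frac{\bar\pi}{m\pi},\ \frac2{m^2\pi^2}\Big\}.$$

*Proof.* Shifting the index in the binomial sum gives

$$\mathbb E\frac1{M+1}=\frac{1-\bar\pi^{m+1}}{(m+1)\pi},\qquad \mathbb E\frac1{(M+1)(M+2)}\le\frac1{(m+1)(m+2)\pi^2}.$$

The first claim follows from $e=a-1/m$. Since $Ma\le\mathbf 1\{M\ge1\}$,

$$\mathbb E[Ma^2]\le\mathbb Ea-\frac{m+1}{m}\bar\pi^m=\frac{1-\bar\pi^m(1+m\pi)}{m\pi},$$

which gives the second. For the third, use $e^2\le e\le1$ and $e^2\le(M+1)^{-2}\le2/\{(M+1)(M+2)\}$. ∎

We now prove the proposition. If $p\in\{0,1\}$, then $\tilde\theta=\hat\theta_{\rm PPI}=\theta^\star=\bar Y$ and all claims hold. Assume $0<p<1$.

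**Step 1: Decomposition.** Let $U_z$ be the number of test points with verdict $z$. Let $a_z,e_z$ be the quantities of Lemma 1 for $M_z$. Put

$$\sigma_z^2=\mathrm{Var}(Y\mid\hat Y=z),\qquad \delta_z=\mu(z)-z,\qquad \Delta=\mu(1)-\mu(0).$$

Because $Y\in[0,1]$, we have $\delta_1\le0\le\delta_0$. Hence

$$s:=|\delta_0|+|\delta_1|=1-\Delta\in[0,2].$$

By (4), $N\tilde\theta=\sum_z\{(M_z+U_z)z+(1+U_za_z)S_z\}$. Centering each $S_z$ at $M_z\delta_z$ gives

$$\tilde\theta-\theta=L+b+\sum_z\nu_z\sum_{j:\hat Y_j=z}\{Y_j-\mu(z)\}, \tag{6}$$

where

$$L=\Delta\Big(\frac{M_1+U_1}{N}-p\Big),\qquad b=-\frac1N\sum_z\delta_zU_ze_z,\qquad \nu_z=\frac{1+U_za_z}{N}.$$

Conditioning on all the verdicts yields

$$\mathrm{MSE}(\tilde\theta)=\frac{\mathrm{Var}\,\mu(\hat Y)}{N}+2\,\mathbb E[Lb]+\mathbb Eb^2+\sum_z\sigma_z^2\,\mathbb E[M_z\nu_z^2]. \tag{7}$$

When treating a single $z$ below, we drop the subscript and write $\pi=\Pr(\hat Y=z)$. Then $\pi\bar\pi=p(1-p)$, and $U\sim\mathrm{Bin}(n,\pi)$ is independent of $M$.

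**Step 2: The noise term.** By Lemma 1,

$$\begin{aligned}
N^2\,\mathbb E[M\nu^2]&=m\pi+2n\pi(1-\mathbb Ee)+(n^2\pi^2+n\pi\bar\pi)\,\mathbb E[Ma^2]\\
&\le m\pi+2n\pi-\frac{2n\bar\pi(1-\bar\pi^m)}{m}+\frac{n^2\pi}{m}+\frac{n\bar\pi(1-\bar\pi^m)}{m}\ \le\ \frac{N^2\pi}{m}.
\end{aligned}$$

So the first and last terms of (7) sum to at most $\mathcal V$.

**Step 3: The cross term.** The score for $\pi$ in the law of $(M,U)$ is $(M+U-N\pi)/(\pi\bar\pi)$. Also $\mathbb E[Ue]=n\bar\pi(1-\bar\pi^m)/m$. Therefore

$$\mathrm{Cov}(M+U,Ue)=\pi\bar\pi\,\frac{d}{d\pi}\mathbb E[Ue]=n\pi\bar\pi\Big\{\bar\pi^m-\frac{1-\bar\pi^m}{m}\Big\}.$$

The expression in braces has absolute value at most $\max\{\bar\pi^m,1/m\}\le\min\{1,1/(m\pi)\}\le\omega$. For either value of $z$, we have $L=\pm\Delta(M+U-N\pi)/N$. Summing over $z$ and using $r|\Delta|\le1$ gives

$$2\,|\mathbb E[Lb]|\le\omega\,p(1-p)\,\frac{2s}{N}.$$

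**Step 4: The shrinkage term.** Lemma 1 gives $\pi^2\,\mathbb Ee^2\le\omega\pi\bar\pi/m$ and $\mathbb Ee^2\le\omega$. Thus

$$\mathbb E\Big(\frac{Ue}{N}\Big)^2=\Big(r^2\pi^2+\frac{r\pi\bar\pi}{N}\Big)\mathbb Ee^2\le\omega\pi\bar\pi\Big(\frac{r^2}{m}+\frac{r(1-r)}{m}\Big)=\omega\,p(1-p)\,\frac rm .$$

By Minkowski's inequality, $\mathbb Eb^2\le\omega\,p(1-p)\,rs^2/m$.

**Step 5: Comparison with PPI.** Steps 2–4 give

$$\mathrm{MSE}(\tilde\theta)-\mathcal V\le\omega\,p(1-p)\Big(\frac{2s}{N}+\frac{rs^2}{m}\Big). \tag{8}$$

On the other hand, (2) gives

$$\mathrm{MSE}(\hat\theta_{\rm PPI})-\mathcal V=\frac{p(1-p)(1-r+rs)^2}{rm}=p(1-p)\Big(\frac{m}{nN}+\frac{2s}{N}+\frac{rs^2}{m}\Big).$$

This proves (i). Since $\omega p(1-p)\le2/m$ and $s\le2$, the right side of (8) is at most $2\{2s(1-r)+rs^2\}/m^2\le8/m^2$.

**Step 6: Distance to the oracle.** The error $\theta^\star-\theta$ has the form (6) with $b=0$ and $\nu_z=1/m$. We have $\mathbb E[M\nu]=\pi-r\pi\,\mathbb Ee$, so Step 2 gives

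$$\mathbb E[M(\nu-1/m)^2]\le\frac{2r\pi\,\mathbb Ee}{m}\le\frac{2\bar\pi}{m^2}.$$

Using $\sigma_z^2\le1/4$, we conclude that

$$\mathbb E(\tilde\theta-\theta^\star)^2=\mathbb Eb^2+\sum_z\sigma_z^2\,\mathbb E[M_z(\nu_z-1/m)^2]\le\frac8{m^2}+\frac1{2m^2}.\qquad∎$$

### A.2 Proof of Proposition 2

**Part (i).** Take $p=4/m$, $\mu(0)=0$ and $\mu(1)=1-\alpha$, with $0<\alpha<1$. On the event $0<M_1<m$, the variance of $\hat\theta_{\rm EIF}$ given the verdicts is at least $\alpha(1-\alpha)(U_1/N)^2/M_1$. Hence

$$\mathrm{MSE}(\hat\theta_{\rm EIF})\ge\alpha(1-\alpha)r^2p^2\,\mathbb E[M_1^{-1};\,0<M_1<m],\qquad 
\mathrm{MSE}(\hat\theta_{\rm PPI})\le\frac pn+\frac{p\alpha}{m}.$$

Let $n\to\infty$ and then $\alpha\to0$. The ratio of these two bounds tends to $4\,\mathbb E[M_1^{-1};\,0<M_1<m]$. As $m\to\infty$, $M_1$ converges in law to a Poisson variable with mean $4$. The lower limit of the last expression is therefore at least

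$$4\exp(-4)\sum_{i=1}^7\frac{4^i}{i\cdot i!}>1.27>\frac54 .$$

**Part (ii).** Take $p=1/m$, and compare the law with $Y=0$ to the law with $Y=\hat Y$. Their targets are $0$ and $p$. The event $M_1=0$ has probability $(1-1/m)^m\ge1/4$, and on it the two laws generate the same data.

Since $T^2+(T-p)^2\ge p^2/2$, the two risks sum to at least $1/(8m^2)$. The two values of $\mathcal V$ sum to $p(1-p)/N\le1/(16m^2)$. So one of the two excess risks is at least $1/(32m^2)$. ∎

### A.3 Proof of Proposition 3

Let $t=\theta(1-\theta)$. We have $A=\mathbb E\,\mathrm{Var}(\hat Y\mid Y)$ and $\mathbb E[\hat Y\mid Y]=1-q_0+\kappa Y$. By the law of total variance,

$$p(1-p)=A+\kappa^2t,\qquad \mathrm{Var}(\hat Y-Y)=A+(1-\kappa)^2t .$$

Also $V_{\rm PPI}=\frac{1+\gamma}{\gamma}\{p(1-p)+\gamma\,\mathrm{Var}(\hat Y-Y)\}$. Dividing by (3) gives

$$\frac{V_{\rm PPI}}{V_{\rm RG}}=\kappa^2\Big\{1+\frac{\gamma(1-\kappa)^2}{\kappa^2+(1+\gamma)A/t}\Big\}.$$

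The lower bound follows at once. Since $q_0,q_1\ge\kappa$,

$$\frac At=\frac{q_0(1-q_0)}{\theta}+\frac{q_1(1-q_1)}{1-\theta}\ge\kappa(1-q_0)+\kappa(1-q_1)=\kappa(1-\kappa).$$

Substituting this value gives the upper bound.

For sharpness, take $q_1=1$ and $q_0=\kappa<1$, so that $A/t=\kappa(1-\kappa)/\theta$. The ratio approaches the lower bound as $\theta\to0$ and the upper bound as $\theta\to1$. If $\kappa=1$, the two bounds coincide. ∎

### A.4 Proof of Proposition 4

**Lemma 2.** *For $m\ge3$, $n\ge1$ and every $P$, we have $|K|\le4$ and*

$$m\,\mathrm{Cov}(\hat\theta_{\rm PPI},K)\le-d,\qquad \frac{d^2}{3+(m/n)^2}\le\mathbb EK^2\le32d .$$

*Proof.* The arguments of $v$ lie in $[-1,2]$, so $|K^{\rm a}|\le3$. Also $|K^{\rm b}|\le1$. Write $W=Y-\hat Y$. For any bounded function $H$ of the four observations used in $K$,

$$m\,\mathrm{Cov}(\hat\theta_{\rm PPI},H)=\mathrm{Cov}\big(W_1+W_2+W_3+\tfrac mn\hat Y',\,H\big). \tag{9}$$

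*The term $K^{\rm a}$.* The function $v$ is nondecreasing and satisfies $(x-y)v(x)\ge v(x)^2$ for all $y\in[0,1]$. Put $X=W_1+\hat Y_2$, so that $W_1-W_2=X-Y_2$. Since $(W_1,\hat Y')$ has the same law as $(W_1,\hat Y_2)$,

$$\mathrm{Cov}(W_1+W_2,K^{\rm a})=-\mathrm{Cov}\{W_1,v(X)\}+\mathrm{Cov}\{W_2,v(X)\}=-\mathbb E[(X-Y_2)v(X)]\le-D.$$

The variable $W_3$ is independent of $K^{\rm a}$. Moreover $\mathrm{Cov}(\hat Y',K^{\rm a})\le0$, because $\mathbb E[K^{\rm a}\mid\hat Y']$ is nonincreasing in $\hat Y'$. Therefore

$$m\,\mathrm{Cov}(\hat\theta_{\rm PPI},K^{\rm a})\le-D,\qquad 
\mathbb E(K^{\rm a})^2=5D-4\,\mathbb E\big[\mathbb E\{v(X)\mid W_1\}^2\big]\le5D. \tag{10}$$

*The term $K^{\rm b}$, for binary $Y$.* Write $K^{\rm b}=\hat c\,(\hat Y'-\hat Y_3)$. The factor $\hat c$ depends only on the first two points and has mean $c$. By (9),

$$m\,\mathrm{Cov}(\hat\theta_{\rm PPI},K^{\rm b})=c\Big\{\frac mn\mathrm{Var}(\hat Y)-\mathrm{Cov}(W,\hat Y)\Big\}=-\frac{c^2}{r}\le-c^2. \tag{11}$$

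To bound the second moment, let $F_0,F_1$ be independent, with $F_y$ distributed as $\hat Y$ given $Y=y$. Take $F_y=0$ if $\Pr(Y=y)=0$. Put $t=\theta(1-\theta)$ and

$$D_0=\tfrac12\,\mathbb E[(\hat Y_1-\hat Y_2)^2;\,Y_1=Y_2]=\theta^2\,\mathrm{Var}F_1+(1-\theta)^2\,\mathrm{Var}F_0 .$$

If $Y_1=Y_2=1$, then $v(X)=(\hat Y_2-\hat Y_1)_+$. If $Y_1=Y_2=0$, then $v(X)=-(\hat Y_1-\hat Y_2)_+$. By symmetry, $D_0\le D$. In addition, $\mathrm{Var}(\hat Y)=D_0+t\,\mathbb E(F_1-F_0)^2$, so

$$D_0\le\mathrm{Var}(\hat Y)\le\min\{1/4,\ D_0+t\}. \tag{12}$$

Let $\Phi=\varphi(F_1-F_0)$, where $\varphi(x)=(r-x)x$. On $[-1,1]$, the function $\varphi$ is bounded by $2$ in absolute value and is $3$-Lipschitz. Hence $t\,\mathbb E\Phi^2\le1$ and

$$t^2\,\mathrm{Var}\,\Phi\le9t^2(\mathrm{Var}F_0+\mathrm{Var}F_1)\le9D_0.$$

When $Y_1=Y_2$, we have $\hat c=-\frac12(\hat Y_1-\hat Y_2)^2$. The event $Y_1\ne Y_2$ has probability $2t$, and on it $\hat c$ is distributed as $\Phi/2$. Thus

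$$c=-D_0+t\,\mathbb E\Phi,\qquad 2\,\mathbb E\hat c^2\le D_0+t\,\mathbb E\Phi^2 .$$

Combining these facts with (12),

$$\begin{aligned}
\mathbb E(K^{\rm b})^2=2\,\mathrm{Var}(\hat Y)\,\mathbb E\hat c^2
&\le\tfrac14D_0+(D_0+t)\,t\,\mathbb E\Phi^2\\
&\le\tfrac14D_0+D_0+(c+D_0)^2+9D_0\ \le\ 2c^2+11D .
\end{aligned}$$

*Conclusion.* The covariance bound follows from (10) and (11). For $\mathcal Y=[0,1]$, we have $\mathbb EK^2\le5D$. For $\mathcal Y=\{0,1\}$, we have $\mathbb EK^2\le2(16D+2c^2)\le32d$. Finally, the Cauchy–Schwarz inequality in (9) gives $d^2\le\{3+(m/n)^2\}\,\mathbb EK^2$. ∎

We now prove the proposition. We may assume $k\ge1$. Write

$$\Xi=\mathbf 1\{\hat G\ge\tau\},\qquad \Gamma=\mathbf 1\Big\{\sum_iK_i^2\ge1\Big\},\qquad \hat g=r\hat\mu-f,\qquad J=\chi\,w\,C'(\hat g),$$

and let $T_0=\hat\theta_{\rm PPI}+J$.

**Step 1: An exact risk identity.** Condition on the pilot sample. Then $J$ has mean zero, and for every fixed bounded $g$,

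$$\mathbb E\big[\{\bar Y+C(g)-\theta\}J\mid\text{pilot}\big]
=\chi w\Big\{\frac{\mathrm{Cov}(g,\hat g)}{n}-\frac{\mathrm{Cov}(Y-g,\hat g)}{m}\Big\}
=-\frac{\chi w}{rm}\,\mathrm{Cov}(rY-g,\hat g). \tag{13}$$

Here the covariances refer to a fresh draw from $P$. By the choice of $w$, we also have $\mathbb E[J^2\mid\text{pilot}]=\chi w\,\mathrm{Var}(\hat g)/(rm)$. Since $G=2\,\mathrm{Cov}(rY-f,\hat g)-\mathrm{Var}(\hat g)$, taking $g=f$ gives

$$\mathrm{MSE}(T_0)=\mathrm{MSE}(\hat\theta_{\rm PPI})-\frac{w\,\mathbb E[\chi G]}{rm}. \tag{14}$$

The average $\bar K$ is a function of the pilot, so $\mathbb E[J\bar K]=0$. Lemma 2 and the bound $\mathbb E\bar K^2\le\mathbb EK^2$ now give

$$\mathrm{MSE}(\check\theta)\le\mathrm{MSE}(T_0)-\frac{2d}{32m^2}+\frac{32d}{(32m)^2}=\mathrm{MSE}(T_0)-\frac{d}{32m^2}. \tag{15}$$

**Step 2: Dominance.** Both $rY-\hat Y$ and $rY-r\hat\mu(Z)$ lie in $[-1,1]$, so $|G|\le1$. Given $\hat\mu$, the statistic $\hat G$ averages $k$ independent variables in $[-2,2]$ with mean $G$. By Hoeffding's inequality, each of the events $\hat G-G\ge\tau$ and $\hat G-G\le-\tau$ has conditional probability at most

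$$\varepsilon:=\exp(-k\tau^2/8)=(32m)^{-2}.$$

The indicator $\Gamma$ is independent of $(\hat\mu,\hat G)$. By Markov's inequality, $\Pr(\Gamma=1)\le k\,\mathbb EK^2\le32kd$. Therefore

$$-\mathbb E[\chi G]\le\Pr(\hat G\ge\tau,\ G<0)\,\Pr(\Gamma=1)\le32kd\,\varepsilon .$$

We have $0<w\le1$ and $k/(rm)\le2k/\ell\le1/2$. So (14) gives

$$\mathrm{MSE}(T_0)\le\mathrm{MSE}(\hat\theta_{\rm PPI})+16d\varepsilon=\mathrm{MSE}(\hat\theta_{\rm PPI})+\frac{d}{64m^2}.$$

Together with (15), this proves (i).

**Step 3: Distance to the oracle.** Let $G^\star=\mathrm{Var}\{r\mu(Z)-\hat Y\}\in[0,1]$. By the law of total variance,

$$G=G^\star-r^2\,\mathrm{Var}\{\hat\mu(Z)-\mu(Z)\}\le G^\star.$$

We have $T_0-\theta^\star=C(f-r\mu)+J$. Both terms are orthogonal to $\theta^\star-\theta$, because $Y-\mu(Z)$ is uncorrelated with every function of $Z$. For $J$, this is (13) with $g=r\mu$, and the calculation for $C$ is the same. By (2) and (14),

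$$rm\,\mathbb E(T_0-\theta^\star)^2=G^\star-w\,\mathbb E[\Xi\Gamma G]=\mathbb E\big[(G^\star-G)+(1-\Xi)G+(1-w\Gamma)\,\Xi G\big].$$

We bound the three terms in turn.

- The first has mean at most $\mathbb E\|\hat\mu-\mu\|^2_{L^2(P)}$.
- The second has mean at most $2\tau+\varepsilon$, because $G>2\tau$ and $\Xi=0$ together force $\hat G-G\le-\tau$.
- The third is at most $\{(1-w)+(1-\Gamma)\}G^\star$, and $1-w\le6k/\ell$.

Since $K^2\le16$ and $\exp(-x)\le1-x/2$ on $[0,1]$,

$$\Pr(\Gamma=0)\le\exp(1/16)\,\{\mathbb E\exp(-K^2/16)\}^k\le2\exp(-k\,\mathbb EK^2/32).$$

Using the lower bound on $\mathbb EK^2$ from Lemma 2, we obtain

$$rm\,\mathbb E(T_0-\theta^\star)^2\le\mathbb E\|\hat\mu-\mu\|^2_{L^2(P)}+2\tau+\varepsilon+\frac{6k}{\ell}+2G^\star\exp\Big[-\frac{kd^2}{32\{3+(m/n)^2\}}\Big]. \tag{16}$$

**Step 4: Efficiency.** We have $r\to r_\infty=\gamma_1/(1+\gamma_1)>0$ and $|\check\theta-T_0|\le1/(8m)$. The first four terms on the right of (16) tend to zero. It therefore suffices to show that $\liminf d>0$ or $G^\star\to0$. If $D>0$, this is immediate.

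Now let $\mathcal Y=\{0,1\}$ and $D=0$. Suppose first that $\mathrm{Var}(\hat Y)>0$. Then $D_0=0$, and (12) gives $t>0$. So $F_0$ and $F_1$ are constants, and $\hat Y=\beta+\lambda Y$ almost surely for some $\beta$ and some $\lambda\ne0$. In particular $\mu(Z)=Y$, and

$$c=\lambda(r-\lambda)t,\qquad G^\star=(r-\lambda)^2t .$$

If $\lambda\ne r_\infty$, then $\liminf d>0$. If $\lambda=r_\infty$, then $G^\star\to0$.

In the remaining case, $\mathrm{Var}(\hat Y)=\mathrm{Var}\,\mu(Z)=0$, and so $G^\star=0$. ∎

### A.5 Proof of Proposition 5

**Step 1: A product submodel.** Put $h=f/r$ and $u_j=Y_j-h(Z_j)$. Let $\bar u$ be the calibration average of the $u_j$, and let $\bar h$ be the average of $h$ over all $N$ points. Then

$$\bar u+\bar h=\bar Y+r\,C(h)=\hat\theta_{\rm PPI}.$$

Call finite nonempty sets $\mathcal U\subset\mathbb R$ and $\mathcal S\subset\mathcal Z$ *compatible* if $u+h(z)\in\mathcal Y$ for all $u\in\mathcal U$ and $z\in\mathcal S$. Identify a dataset with its $m$ residuals $u_j$ and its $N$ values of $Z$. Every dataset in the proposition lies in $\mathcal U^m\times\mathcal S^N$ for some compatible pair. We show that $T=\hat\theta_{\rm PPI}$ on this set, by induction on $|\mathcal U|+|\mathcal S|$.

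For probability vectors $\alpha$ on $\mathcal U$ and $\beta$ on $\mathcal S$, let $P_{\alpha,\beta}$ be the law of $(Z,u+h(Z))$, where $u\sim\alpha$ and $Z\sim\beta$ are independent. This is a law on $\mathcal Z\times\mathcal Y$, with mean label

$$\theta_{\alpha,\beta}=\sum_u\alpha_uu+\sum_z\beta_zh(z).$$

**Step 2: The induction.** Call a dataset *full* if it contains every element of $\mathcal U$ and of $\mathcal S$. A dataset that is not full belongs to a smaller compatible pair, so the induction hypothesis covers it. In the base case, the only dataset is full. Dominance therefore gives, for all $\alpha$ and $\beta$,

$$\sum_{x\text{ full}}\Pr\nolimits_{\alpha,\beta}(x)\Big[\{T(x)-\theta_{\alpha,\beta}\}^2-\{\hat\theta_{\rm PPI}(x)-\theta_{\alpha,\beta}\}^2\Big]\le0 .$$

Integrate over the two simplices against the density $\prod_u\alpha_u^{-1}\prod_z\beta_z^{-1}$, using unit mass if a simplex is a single point.

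For a full dataset $x$, all counts are positive. The product of $\Pr_{\alpha,\beta}(x)$ and this density thus has finite mass $I(x)>0$. After normalization, it is a product of two Dirichlet laws whose parameters are the counts. Under that law, $\theta_{\alpha,\beta}$ has mean $\bar u+\bar h=\hat\theta_{\rm PPI}(x)$. The integrated inequality is therefore

$$\sum_{x\text{ full}}I(x)\{T(x)-\hat\theta_{\rm PPI}(x)\}^2\le0 .$$

So $T=\hat\theta_{\rm PPI}$ on the full datasets as well. ∎

### A.6 Proof of Corollary 1

Proposition 4, applied with a universally consistent partitioning estimate, gives one sequence that works at every $P$ satisfying the condition.

Conversely, suppose $\mathrm{Var}(\hat Y)=0$ and $\mathrm{Var}\,\mu(Z)>0$. The condition of Proposition 5 then holds almost surely. Every estimator that dominates PPI thus equals $\hat\theta_{\rm PPI}=\bar Y$ almost surely under $P$. But

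$$m\,\mathbb E(\bar Y-\theta^\star)^2=r\,\mathrm{Var}\,\mu(Z),$$

which has a positive limit. No such sequence is efficient at $P$. ∎
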